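\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathrm{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cov}{Cov}

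\title{\bf The Computational Limit of Large Scale Prediction with Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rates known for CART and C4.5 in high dimensional additive models are logarithmic in the sample size. We prove that no polynomial time algorithm that outputs a decision tree can improve them, assuming a randomized form of the conjecture $\mathrm{FPT}\neq\mathrm{W}[1]$. The lower bounds hold for (ordinary or logistic) linear models with a bounded number of relevant variables. For trees with at most one terminal node per observation, they match the guarantees of greedy splitting up to universal constants. Optimal trees converge at a polynomial rate in these regression models, so efficient computation has an exponential cost in sample size. The known sparsity and margin conditions for consistency are optimal in the same sense, and the regression bound extends to forests of any size. The proof hides a clique problem in the dependence among the predictor variables.
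\end{abstract}

\noindent{\it Keywords:} CART; C4.5; optimal trees; random forests; statistical-computational gap

\section{Introduction}

Decision trees are usually grown greedily, by CART \citep{breiman1984} or C4.5 \citep{quinlan1993}, because a search over all trees is out of reach. A basic question is how much accuracy this shortcut gives away.

\citet{kt2024} obtained guarantees for greedy trees that hold for every distribution of the predictor variables. With $N$ observations from an additive model of total variation $V$, CART has squared error risk of order $V^2/\log(N)$, and C4.5 has excess mis-classification risk of order $1/\sqrt{\log(N)}$ in the logistic version of the model. These rates are very slow. If only $s$ variables are relevant, the best regression trees have risk of about $N^{-2/(2+s)}$, and Klusowski and Tian (Section 4.5) ascribe the difference to their method of analysis. One might hope to close the gap with a finer analysis, or else with a better algorithm. Candidates include lookahead, local search, screening the variables with the lasso, and distilling a boosted model into one tree. Our main result, stated informally, is that all such attempts fail.

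\begin{quotation}
\noindent\textit{Unless cliques are easy to find, CART and C4.5 attain the best worst-case rates of all polynomial time algorithms for constructing decision trees. This is so even for linear models with a bounded number of relevant variables.}
\end{quotation}

Here polynomial time means that the exponent does not grow with $s$. The table shows the resulting picture for sparse linear regression with $p=N$ variables and bounded $\ell_1$ norm. A predictor with a polynomial rate can be a tree, or it can be efficiently computable, but it cannot be both.

\begin{center}
\begin{tabular}{lccl}
\toprule
Method & Efficient & Tree & Worst-case risk\\
\midrule
$\ell_1$ constrained least squares & yes & no & $O(\sqrt{\log(N)/N})$\\
Optimal tree & no & yes & $O((\log(N)/N)^{2/(2+s)})$\\
CART & yes & yes & $O(1/\log(N))$\\
Every efficient tree algorithm & yes & yes & $\Omega(1/\log(N))$ (this paper)\\
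\bottomrule
\end{tabular}
\end{center}

\subsection{Prior art}

\paragraph{Statistical theory.}
\citet{scornet2015} proved consistency of CART for additive models of fixed dimension, and \citet{kearns1999} analyzed greedy classification trees as boosting algorithms. Polynomial rates for CART are available under sufficient impurity decrease conditions, which constrain the model and the design jointly \citep{chi2022,mazumder2023,xu2026stop}. Trees that minimize the empirical risk need no such condition \citep{xu2026opt}.

On the negative side, \citet{tan2022} proved the lower bound $N^{-2/(2+s)}$ for honest trees. Their bound becomes logarithmic when $s\asymp\log(N)$, because then no accurate tree of moderate size exists. For bounded $s$ it leaves the whole gap open. \citet{tan2024} separated greedy trees from optimal trees using pure interactions, and their lower bound concerns greedy procedures. Ours concerns all efficient procedures, and models without interactions.

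\paragraph{Computational theory.}
Finding an optimal tree is NP-hard \citep{hyafil1976}, and learning small trees by larger trees is hard under standard conjectures \citep{alekhnovich2008,koch2023}. The closest result to ours is that of \citet{koch2024}. Assuming randomized $\mathrm{FPT}\ne\mathrm{W}[1]$, they rule out efficiently finding a tree that is even weakly correlated with a small target tree. Under cryptographic assumptions, \citet{vardi2026} rules out efficient learning of trees by any kind of predictor.

These results concern target classes, such as sparse parities in the case of Koch et al., on which CART has no guarantee. On linear models CART is consistent, so a lower bound must locate the level of error at which the problem turns from easy to hard. To our knowledge, no earlier result does this.

\subsection{Related work}

Our theorem resembles the result of \citet{feige1998} that the greedy algorithm for set cover is optimal. \citet{zhang2014} and \citet{foster2015} proved computational lower bounds for estimators that must output a sparse vector. These do not cover trees, since a tree selects variables adaptively and may use all $p=N$ of them.

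Our reduction belongs with work on the parameterized hardness of finding sparse linear dependencies \citep{bhattacharyya2021,li2024,hirahara2026}. We use none of those theorems, but we borrow several ideas. Encoding a clique through linear combinations of its vertices follows \citet{lin2021}. Random codes with few collisions are used by \citet{li2024}, and random subsampling of a hard instance by \citet{chalermsook2020}. Turning expansion into a bounded certificate through a matching is in the spirit of \citet{feldman2007}. A gadget that makes long paths improbable, so that size can be replaced by depth, appears in \citet{koch2024}.

\subsection{Organization}

Section~\ref{sec:framework} describes the models, and Section~\ref{sec:method} the algorithms and the complexity assumption. Section~\ref{sec:main} gives the two key lemmas, the main theorem, and the resulting rates. Sections~\ref{sec:margin} and~\ref{sec:forest} treat large margin data and random forests, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the supplement.

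\section{Statistical framework}\label{sec:framework}

The data are $N$ independent copies of $(\bx,y)$, where $\bx\in[0,1]^p$ has an arbitrary distribution. We take $p=N$. For a rational number $V>0$, let
\[
\cG(s,V)=\big\{g(\bx)=\beta_0+\boldsymbol\beta^T\bx:\ \|\boldsymbol\beta\|_{\ell_0}\le s,\ \|\boldsymbol\beta\|_{\ell_1}\le V,\ |\beta_0|\le V\big\}.
\]
These functions are additive, and their total variation $\ell_1$ norm in the sense of \citet{kt2024} is at most $V$. Lower bounds for $\cG(s,V)$ therefore apply to the larger classes studied there. We write $[k]=\{1,\dots,k\}$.

\subsection{Regression setting}
Here $y=g^*(\bx)+\varepsilon$, with mean zero noise independent of $\bx$, and the risk of $g$ is $\|g-g^*\|^2=\E_{\bx}(g(\bx)-g^*(\bx))^2$. The noise may have any fixed law on the rationals that can be generated from a bounded number of fair coin tosses. Examples are a centered binomial law and $\varepsilon=0$.

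\subsection{Classification setting}
Here $y\in\{-1,1\}$ and $\Prob(y=1\mid\bx)=1/(1+e^{-g^*(\bx)})$. Let $\Err(g)$ be the probability that the sign of $g(\bx)$ differs from $y$, with zero counted as positive. The risk of $g$ is $\Err(g)-\Err(g^*)$.

\section{Efficient tree methodology}\label{sec:method}

\subsection{Trees and forests}
A tree partitions $[0,1]^p$ by recursive splits of the form $x_j\le c$ and has a real output at each terminal node.

\begin{definition}
A \emph{$K$-tree} is a tree with at most $2^K$ terminal nodes. A \emph{bounded $K$-forest} is a convex combination of finitely many $K$-trees with outputs in $[-1,1]$.
\end{definition}

Every tree of depth $K$ is a $K$-tree, but a $K$-tree may be much deeper. Throughout, $K_N=O(\log(N))$ is a sequence of positive integers computable in time $O(N)$. The choice $K_N=\lceil\log_2(N)\rceil$ covers all trees with no empty terminal node.

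\subsection{Efficient algorithms}
An algorithm has \emph{exponent $b$} if it is a randomized machine that, on rational data of bit length $L$, writes out its predictor in time $O(L^b)$. It may choose its splits and outputs in any way. The distributions in our lower bounds produce rational numbers with $O(\log(N))$ bits.

\begin{assumption}[Cliques are hard]\label{ass:clique}
There is no constant $b$ such that, for every fixed $m$, some randomized algorithm decides in time $O(n^b)$, with error probability at most $1/3$, whether a graph on $n$ vertices has a clique of size $m$.
\end{assumption}

This is the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$ of parameterized complexity \citep{downey2013}, in the form where algorithms may be randomized and may depend on $m$. It is a worst-case assumption, and it asserts nothing about random graphs or approximation.

\subsection{Greedy and optimal trees}
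Theorem 4.3 of \citet{kt2024} shows that, for $g^*\in\cG(s,V)$, the CART and C4.5 (entropy splitting) trees of depth $K$ have expected risks at most
\[
\frac{2V^2}{K+3}+C\Delta
\qquad\text{and}\qquad
\frac{2(3V+3)}{\sqrt{K+3}}+C\Delta^{1/4},
\qquad \Delta=\frac{2^K\log^2(N)\log(Np)}{N},
\]
respectively. The constant $C$ depends only on $V$ and the noise. With $K=\lfloor\frac12\log_2(N)\rfloor$ and $N$ large, these bounds are at most universal multiples of
\begin{equation}\label{eq:upper}
V^2/\log(N)\qquad\text{and}\qquad (V+1)/\sqrt{\log(N)},
\end{equation}
uniformly in $s$.

By Theorem 3.1 of \citet{xu2026opt}, the bounded least squares tree with $L$ terminal nodes has expected risk $O(a_L+L\log(Np)/N)$, where $a_L$ is the smallest risk of a tree of that size. A grid on the relevant variables gives $a_L=O(L^{-2/s})$, and hence the rate $(\log(N)/N)^{2/(2+s)}$ in the table. The rate for constrained least squares is classical; see \citet{greenshtein2004}.

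\section{Main results}\label{sec:main}

\subsection{Large scale predictive models}
All our lower bounds come from one simple family. Let $\cP(s,\gamma)$ consist of the laws under which $y$ is uniform on $\{-1,1\}$ and, for some set $S$ of $s$ variables,
\begin{equation}\label{eq:model}
\frac1s\sum_{j\in S}x_j-\frac12=\gamma y\qquad\text{almost surely.}
\end{equation}
We will use the margin
\[
\gamma_K=\frac{10^{-5}}{\lceil\sqrt K\rceil}.
\]
If computation is free, this family is easy for trees.

\begin{lemma}[Exhaustive search]\label{lem:search}
A search over the $\binom ps$ subsets of variables returns a tree with $\lceil1/\gamma\rceil^s$ terminal nodes and outputs $\pm1$ whose expected mis-classification risk is at most $(s\log(p)+1)/N$ under every law in $\cP(s,\gamma)$.
\end{lemma}

For fixed $s$ and $\gamma=\gamma_{K_N}$, this tree has only $O(\log^{s/2}(N))$ terminal nodes.

\subsection{Correlation bound}\label{sec:construction}
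We now build predictor variables whose noise cancels exactly on a small set if a given graph has a clique, and conceals the response from all trees if it does not.

Fix $m\ge3$ and a multiple $k$ of $4m^2\binom m2$, and put
\[
\delta=\frac1{4m^2},\qquad R=32mk.
\]
A \emph{block} $e$ is a set of $k$ \emph{symbols} together with a sign $\sgn(e)\in\{-1,1\}$. Let $\cB$ be a finite family of blocks. For $\cS\subseteq\cB$, let $U(\cS)$ be the union of its blocks. The \emph{closure} $\cl(\cS)$ is obtained from $\cS$ by repeatedly adding any block of $\cB$ that has at least $m$ symbols in the current union. It does not depend on the order of the additions, and it is increasing in $\cS$.

\begin{definition}
The family $\cB$ \emph{cancels} if it contains $k$ positive and $k$ negative blocks such that each symbol lies in as many of the former as of the latter. It is \emph{$D$-expanding} if every $\cS\subseteq\cB$ with $|\cS|\le D$ satisfies
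\begin{align}
|U(\cS)|&\ge(\tfrac12+\delta)k|\cS|,\label{eq:expand}\\
|\cl(\cS)|&\le R|\cS|.\label{eq:closure}
\end{align}
\end{definition}

\begin{lemma}[From cliques to blocks]\label{lem:blocks}
For every $m\ge3$ there are a value of $k$ and a randomized algorithm, running in polynomial time with an exponent independent of $m$, that turns a graph $G$ on $n$ vertices into a family $\cB$ of $O(n^3)$ blocks with the following properties.
\begin{enumerate}
\item[(i)] If $G$ has an $m$-clique, then $\cB$ cancels with probability $\Omega(n^{-1/(2m)})$.
\item[(ii)] Otherwise, $\cB$ is $n^{1/(9m^2k)}$-expanding with probability $1-O(n^{-1/m})$.
\end{enumerate}
The implied constants depend only on $m$.
\end{lemma}

Next we turn blocks into data. Let $\ell=Rk^2/\delta^4$. Fix a finite $3$-regular graph $\Gamma$, on $|\Gamma|$ vertices, with no cycle shorter than $\ell$; such graphs exist for every $\ell$ \citep{erdos1963}. Orient its edges, and let $\iota(v,a)$ be $1$ if the vertex $v$ is the tail of the edge $a$, $-1$ if it is the head, and $0$ otherwise.

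Take independent \emph{latent variables} $\omega_\sigma$, one for each symbol, and $\omega_{e,a}$, one for each block $e$ and edge $a$. All have the density
\[
\varphi(t)=\tfrac{315}{256}(1-t^2)^4\,\mathbf 1(|t|\le1)
\]
of the median of nine uniform variables on $[-1,1]$. For $|\vartheta|\le1$, each block $e$ and each vertex $v$, set
\begin{equation}\label{eq:z}
z_{e,v}(\vartheta,\omega)=\vartheta+\frac{\sgn(e)}{k}\sum_{\sigma\in e}\omega_\sigma+\sum_a\iota(v,a)\,\omega_{e,a}\ \in[-5,5].
\end{equation}
The pair $(e,v)$ indexes a \emph{group} of four predictor variables. They are a uniformly random cyclic rotation of
\begin{equation}\label{eq:rotation}
\Big(0,\ 1,\ \frac12+\frac{z_{e,v}}{10},\ \frac12+\frac{z_{e,v}}{10}\Big),
\end{equation}
with an independent rotation for each group. Any remaining variables are set to zero.

Let $\Q(\cB,K)$ be the law of $(\bx,y)$ when $y$ is an independent uniform sign, $\vartheta=20\gamma_Ky$, and each latent variable is first rounded down to a multiple of $2^{-K-15}$. Rounding commutes with medians, so this law can be sampled exactly with fair coins.

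\begin{lemma}[From blocks to data]\label{lem:data}
Let $s=8k|\Gamma|$.
\begin{enumerate}
\item[(i)] If $\cB$ cancels, then $\Q(\cB,K)\in\cP(s,\gamma_K)$.
\item[(ii)] If $\cB$ is $25K$-expanding, then every bounded $K$-forest $g$ satisfies $\E(y\,g(\bx))\le0.03$ under $\Q(\cB,K)$.
\end{enumerate}
\end{lemma}

Each source of randomness has one job. The rotations ensure that a $K$-tree rarely consults more than $25K$ groups. The edge variables conceal the signal in a block unless many of its groups are consulted, which can happen for few blocks. In those blocks the symbol variables conceal it, by expansion. Because $\ell$ is large, the constants that depend on $m$ drop out of the final bound.

\subsection{Hardness theorem}
A good tree algorithm would distinguish the two cases of Lemma~\ref{lem:data}, and so would detect cliques.

\begin{theorem}[Computational limit for trees and forests]\label{thm:main}
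Grant Assumption~\ref{ass:clique}. For every $b$ there is an integer $s$ with the following property. If an algorithm of exponent $b$ always returns a bounded $K_N$-forest $\hat g$, then for infinitely many $N$ there is a law in $\cP(s,\gamma_{K_N})$ under which
\[
\E\big(y\,\hat g(\bx)\big)\le\frac1{10}.
\]
The expectation is over the training data, the algorithm, and a new observation $(\bx,y)$.
\end{theorem}

\subsection{Consistency rates}

\begin{corollary}[Optimality of CART and C4.5]\label{cor:rates}
Grant Assumption~\ref{ass:clique} and fix $V$. For every $b$ there is an $s$ such that the following holds for each algorithm of exponent $b$ that returns a $K_N$-tree $\hat g$ with arbitrary outputs. In the regression setting, for infinitely many $N$,
\begin{equation}\label{eq:reg}
\sup\ \E\|\hat g-g^*\|^2\ge10^{-11}\,\frac{V^2}{K_N}.
\end{equation}
In the classification setting, if $K_N\to\infty$, then for infinitely many $N$,
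\begin{equation}\label{eq:class}
\sup\ \big\{\E\Err(\hat g)-\Err(g^*)\big\}\ge10^{-7}\,\frac{V}{\sqrt{K_N}}.
\end{equation}
The suprema are over $g^*\in\cG(s,V)$ and the distribution of $\bx$.
\end{corollary}

For trees with at most $N$ terminal nodes, these bounds match \eqref{eq:upper} up to universal factors (for $V\ge1$ in classification). In particular, the factors do not depend on $b$. Trees of any polynomial size are covered by taking $K_N$ to be a larger multiple of $\log(N)$, which changes only the constant.

\begin{remark}
The sequence $K_N$ may grow very slowly. Thus even with abundant data, no efficient algorithm improves on the order $V^2/K$ that greedy splitting reaches at depth $K$, although on the hard instances a tree of depth $O(s\log(K))$ is exact.
\end{remark}

\citet[Corollary 4.4]{kt2024} prove that CART is consistent for bounded additive models with total variation $o(\sqrt{K_N})$. This condition cannot be relaxed by changing the algorithm.

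\begin{corollary}[Sparsity threshold]\label{cor:sparsity}
Grant Assumption~\ref{ass:clique}. For every $b$ there is an $s$ such that each algorithm of exponent $b$ that returns a $K_N$-tree has $\E\|\hat g-g_N^*\|^2\ge4/5$ for infinitely many $N$, in some noiseless linear model $g_N^*$ with $s$ relevant variables, $\|\boldsymbol\beta\|_{\ell_1}=10^5\lceil\sqrt{K_N}\rceil$, and $|g_N^*(\bx)|=1$ almost surely.
\end{corollary}

\subsection{Scope of the lower bounds}
The sparsity $s$ must grow with $b$, because the search in Lemma~\ref{lem:search} takes time $N^{s+O(1)}$. Our value of $s$ is very large, and we have not optimized the constants. The bounds hold for infinitely many $N$, as is usual under a worst-case complexity assumption. The hard designs are strongly dependent, so there is no conflict with the polynomial rates known under sufficient impurity decrease.

\section{Beyond discriminative models}\label{sec:margin}

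Suppose that $yf^*(\bx)\ge\gamma$ almost surely, for an additive $f^*$ whose total variation and supremum norm are at most one. \citet[Corollary 5.4]{kt2024} show that C4.5, grown to depth $K_N=\lfloor\frac12\log_2(N)\rfloor$, is consistent whenever $\gamma\sqrt{\log(N)}\to\infty$. This is the limit for all efficient trees.

\begin{corollary}[Margin threshold]\label{cor:margin}
Grant Assumption~\ref{ass:clique}. For every $b$ there is an $s$ such that each algorithm of exponent $b$ that returns a $K_N$-tree has $\E\Err(\hat g)\ge0.45$ for infinitely many $N$, on data separated with margin $\gamma_{K_N}$ by a linear function $f^*$ of $s$ variables, normalized as above.
\end{corollary}

On the same data, exhaustive search finds a tree with error $O(\log(N)/N)$.

\section{Random forests}\label{sec:forest}

Call a convex combination of trees an \emph{averaging forest} if every terminal node outputs a value between the smallest and the largest observed response. This includes the regression forests of \citet{breiman2001}, for any splitting rule, resampling scheme, node size and number of trees. \citet[Theorem 7.1]{kt2024} obtain the rate $V^2/\log(N)$ for suitably tuned forests of CART trees.

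\begin{corollary}[Optimality of random forests]\label{cor:forest}
Grant Assumption~\ref{ass:clique}. In the regression setting with $\varepsilon=0$, the bound \eqref{eq:reg} holds, with the same quantifiers, for algorithms that return an averaging forest of $K_N$-trees.
\end{corollary}

Some restriction on the outputs is necessary. A lasso fit can be approximated by an average of stumps whose outputs lie far outside the range of the responses. For the same reason, the corollary does not apply to boosting.

\section{Conclusion}\label{sec:conclusion}

Without assumptions on the predictor variables, the logarithmic rates of greedy trees reflect the difficulty of finding a good tree. Accurate small trees may exist, and the data may suffice to identify them, yet no efficient search gains more than a constant factor over greedy splitting in the worst case. Faster rates require conditions on the design, a predictor that is not a tree or an averaging forest, or a running time whose exponent grows with the sparsity. The best constant in \eqref{eq:reg} and the smallest possible $s$ for a given $b$ are not determined here.

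\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:prelim} proves three auxiliary facts. The later sections prove the results in the order in which they were stated.

\section{Preliminaries}\label{app:prelim}

\subsection{Polynomials at random points}
Let $q$ be prime. Here a \emph{polynomial} has coefficients in $\F_q$ and degree less than $m$. Call $\alpha_1,\dots,\alpha_k\in\F_q$ \emph{generic} if they are distinct and, for every $z$ and every set of $z$ polynomials, there are at most $mz$ indices $w$ for which two members of the set agree at $\alpha_w$.

Given a multiset $\cZ$ of polynomials, list its distinct members by decreasing multiplicity, breaking ties arbitrarily. A member is \emph{hidden at $w$} if an earlier one in this list has the same value at $\alpha_w$.

\begin{lemma}\label{lem:generic}
For fixed $m$ and $k$, independent uniform points are generic with probability $1-O(1/q)$. For generic points, the number of pairs $(f,w)$ with $f\in\cZ$ hidden at $w$ is at most $4m|\cZ|^{3/2}$, where members are counted with multiplicity.
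\end{lemma}

\begin{proof}
The points are distinct with probability $1-O(1/q)$, and only $z\le k$ needs checking. There are at most $q^{mz}$ sets of $z$ polynomials. For each, the pairwise differences have at most $mz^2$ roots in total. So the remaining failure probability is at most
\[
\sum_{z\le k}q^{mz}\,2^k(mz^2/q)^{mz+1}=O(1/q).
\]

Now let $\cZ'$ be a set of $z\ge1$ distinct polynomials, and put $d_w(\cZ')=z-|\{f(\alpha_w):f\in\cZ'\}|$. It contains at least $d_w/2$ disjoint pairs that agree at $\alpha_w$. Keep each polynomial independently with probability $z^{-1/2}$. One of these pairs is kept with probability at least $1-e^{-d_w/(2z)}\ge d_w/(4z)$. Applying genericity to the kept set and taking expectations gives
\[
\sum_w d_w(\cZ')\le4mz^{3/2}.
\]
Finally, let $\cZ_r$ be the set of members of $\cZ$ with multiplicity at least $r$. It is an initial segment of the list, so exactly $d_w(\cZ_r)$ of its members are hidden at $w$. The required count is therefore
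\[
\sum_{r\ge1}\sum_wd_w(\cZ_r)\le4m|\cZ|^{1/2}\sum_{r\ge1}|\cZ_r|=4m|\cZ|^{3/2}.\qedhere
\]
\end{proof}

\subsection{Localization}
The next lemma lets us pass from expansion of $O(k)$ blocks to expansion of much larger families.

\begin{lemma}\label{lem:local}
There is a constant $C$, depending only on $m$, such that the following holds for all large $k$. Suppose that any two blocks of $\cB$ share fewer than $m$ symbols. Let $\cT\subseteq\cB$ be nonempty, and suppose that \eqref{eq:closure} holds for every $\cS\subseteq\cT$. Suppose also that each block of $\cT$ has at least $k/4$ symbols that lie in other blocks of $\cT$. Then some nonempty $\cA\subseteq\cT$ satisfies
\[
|\cA|\le Ck,\qquad |U(\cA)\cap U(\cT\setminus\cA)|\le C\sqrt k\,|\cA|.
\]
\end{lemma}

\begin{proof}
Form a multigraph on $\cT$ by joining, for each symbol, the blocks that contain it in a path. It has at most $k|\cT|$ edges, and the set $\Lambda_e$ of distinct neighbors of $e$ satisfies $k/(4m)\le|\Lambda_e|\le2k$. If $\partial\cA$ is the number of edges leaving $\cA$, then $|U(\cA)\cap U(\cT\setminus\cA)|\le\partial\cA$. By the definition of closure,
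\begin{equation}\label{eq:few}
\text{a block outside }\cl(\cS)\text{ has fewer than }2m\text{ edges into }\cl(\cS).
\end{equation}

Let $\cS$ contain each block of $\cT$ independently with probability $\rho=1/(2R)$. For $e,d\in\cT$, put $I_e=\mathbf 1(e\in\cl(\cS))$ and
\[
\phi_e(d)=\E(I_e\mid d\in\cS)-\E(I_e\mid d\notin\cS)=\frac{\Cov(I_e,\mathbf 1(d\in\cS))}{\rho(1-\rho)}\in[0,1].
\]
The standardized indicators of the events $\{d\in\cS\}$ are orthonormal, and $\rho(1-\rho)\ge1/(4R)$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_d\phi_e(d)^2\le4R,\qquad\sum_d(\phi_e(d)-\phi_{e'}(d))^2\le4R\,\E|I_e-I_{e'}|.
\end{equation}
By \eqref{eq:few} and \eqref{eq:closure},
\begin{equation}\label{eq:sums}
\sum_{\text{edges }ee'}\E|I_e-I_{e'}|\le2m|\cT|,\qquad\sum_e\E I_e\le R\,\E|\cS|=\frac{|\cT|}2.
\end{equation}

We first show that many values $\phi_e(d)$ are large. The variable $Z_e=|\cS\cap\Lambda_e|$ is binomial with mean between $1/(256m^2)$ and $1/(32m)$. Hence $\Prob(Z_e=0)\ge1/2$. By Poisson approximation, there is $c>0$, depending only on $m$, with $\Prob(Z_e\ge2m)\ge c$ for all large $k$. The function $\eta(z)=\E(I_e\mid Z_e=z)$ is nondecreasing, so $\eta(0)\le\E I_e$. By \eqref{eq:few}, it equals one for $z\ge2m$. Therefore
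\[
\rho\sum_{d\in\Lambda_e}\phi_e(d)\ge\Cov(I_e,Z_e)
=\sum_{z<z'}\Prob(Z_e=z)\Prob(Z_e=z')(z'-z)(\eta(z')-\eta(z))
\ge c(1-\E I_e).
\]
Summing over $e$ and using \eqref{eq:sums},
\[
\sum_d\sum_{e\in\Lambda_d}\phi_e(d)\ge cR|\cT|\ge4ck|\cT|.
\]
This sum has at most $2k|\cT|$ terms, each at most one, so at least $2ck|\cT|$ of them exceed $c$. Since $|\Lambda_d|\le2k$, at least a fraction $c/2$ of the blocks $d$ have $\phi_e(d)>c$ for at least $ck$ blocks $e$.

We finish by taking a random level set, as in the proof of Cheeger's inequality. Draw $d$ uniformly from $\cT$ and $\lambda$ uniformly from $[0,c^2]$, and let $\cA=\{e:\phi_e(d)^2>\lambda\}$. We have just shown that $\Prob(|\cA|\ge ck)\ge c/2$. By \eqref{eq:bessel}, $\E|\cA|\le4R/c^2$. Two applications of the Cauchy--Schwarz inequality, with \eqref{eq:bessel} and \eqref{eq:sums}, give
\[
\E\,\partial\cA\le\frac1{c^2|\cT|}\sum_{\text{edges }ee'}\sum_d|\phi_e(d)^2-\phi_{e'}(d)^2|
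\le\frac{8R}{c^2|\cT|}\sum_{\text{edges }ee'}\sqrt{\E|I_e-I_{e'}|}
\le\frac{8R\sqrt{2mk}}{c^2}.
\]
By Markov's inequality, each of $|\cA|$ and $\partial\cA$ exceeds $5/c$ times its bound with probability at most $c/5$. Since $R=32mk$, some outcome has $ck\le|\cA|\le C'k$ and $\partial\cA\le C'k^{3/2}$, where $C'$ depends only on $m$. Take $C=C'/c$.
\end{proof}

\subsection{Bounded solutions}

\begin{lemma}\label{lem:solve}
Suppose that \eqref{eq:expand} holds for every subfamily of $\cF$. Then there are numbers $h_\sigma$, vanishing outside $U(\cF)$, such that $|h_\sigma|\le1/(2\delta)$ and
\[
\frac{\sgn(e)}k\sum_{\sigma\in e}h_\sigma=1\qquad\text{for all }e\in\cF.
\]
\end{lemma}

\begin{proof}
By Hall's theorem, there are disjoint sets $O_e\subseteq e$ of size $(\frac12+\delta)k$, one for each $e\in\cF$. The matrix $M_{ee'}=|e\cap O_{e'}|/k$ has diagonal entries $\frac12+\delta$ and off-diagonal row sums at most $\frac12-\delta$. Hence $\|M\xi\|_\infty\ge2\delta\|\xi\|_\infty$ for every vector $\xi$, and $M$ is invertible. Solve $M\xi=(\sgn(e))_{e\in\cF}$. Put $h_\sigma=\xi_e$ for $\sigma\in O_e$, and $h_\sigma=0$ elsewhere.
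\end{proof}

\section{Main results}

\subsection{Exhaustive search}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
For a set $S$ of $s$ variables, let $T_S$ be the tree that cuts the range of each into $\lceil1/\gamma\rceil$ equal intervals. In each terminal node it outputs the sign of the left side of \eqref{eq:model}, evaluated at the midpoints. Passing to midpoints changes that expression by at most $\gamma/2$, so for the true $S$ the tree makes no errors. Return any $T_S$ that fits the training data. Its error exceeds $t$ with probability at most $p^se^{-Nt}$. Integrating $\min\{1,p^se^{-Nt}\}$ over $t\ge0$ gives the claim.
\end{proof}

\subsection{From cliques to blocks}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
The value of $k$ is fixed in Step 5.

\emph{Step 1: construction.}
Take a prime $q$ with $n^{1/m}\le q\le4n^{1/m}$, and identify the vertices of $G$ with distinct polynomials. Let $\mu=\binom m2$. Assign to each $u\in[k]$ a pair $i_u<j_u$ in $[m]$, using each pair $k/\mu$ times. Draw $\alpha_1,\dots,\alpha_k$ independently and uniformly from $\F_q$; fair coins simulate this with exponentially small error. The symbols are the elements of $[k]^2\times\F_q^3$, and there are two kinds of candidate blocks.
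\begin{itemize}
\item For $u\in[k]$ and polynomials $f,f',f''$, with $f$ and $f'$ adjacent in $G$, the positive block $(u;f,f',f'')$ is
\[
\{(u,w,f(\alpha_w),f'(\alpha_w),f''(\alpha_w)):w\in[k]\}.
\]
\item For $w\in[k]$ and a polynomial $g(X)=\sum_{i=1}^mg_iX^{i-1}$, the negative block $(w;g)$ is
\[
\{(u,w,g_{i_u},g_{j_u},g(\alpha_u)):u\in[k]\}.
\]
\end{itemize}
There are at most $2kq^{3m}=O(n^3)$ candidates. Let $\pi$ be the power of two in $(\frac12q^{-1/(4k)},q^{-1/(4k)}]$. Form $\cB$ by keeping each candidate independently with probability $\pi$.

\emph{Step 2: a clique gives cancellation.}
Suppose that $f_1,\dots,f_m$ form a clique. Consider the blocks
\[
\Big(u;f_{i_u},f_{j_u},\sum_i\alpha_u^{i-1}f_i\Big),\ u\in[k],
\qquad\text{and}\qquad
\Big(w;\sum_if_i(\alpha_w)X^{i-1}\Big),\ w\in[k].
\]
For each $(u,w)$, the $u$th positive block and the $w$th negative block have the same symbol beginning with $(u,w)$. So these $2k$ blocks cancel. All of them are kept with probability $\pi^{2k}\ge4^{-k}q^{-1/2}$, which proves (i).

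From now on, suppose that $G$ has no $m$-clique. By Lemma~\ref{lem:generic} we may assume that the points are generic. Then any $m$ distinct symbols lie in at most one candidate. Indeed, their first two coordinates determine its sign and index, and interpolation determines its polynomials.

\emph{Step 3: closures are small.}
Let $D=q^{1/(9mk)}\ge n^{1/(9m^2k)}$. Suppose that \eqref{eq:closure} fails for a family of size $j\le D$. Then there is a sequence of $t=(R-1)j\ge31mkj$ further distinct blocks of $\cB$, each with $m$ symbols in the union of the family and the earlier blocks. That union has at most $RDk$ symbols, and $m$ symbols determine a candidate. So each term of the sequence has at most $(RDk)^m$ possible values, which is at most $q^{1/(8k)}$ for large $q$. A given sequence is kept with probability $\pi^t\le q^{-t/(4k)}$. The probability of a failure is therefore at most
\[
\sum_{j\ge1}(2kq^{3m})^jq^{-31mj/8}=\sum_{j\ge1}(2kq^{-7m/8})^j=O(1/q).
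\]
We now assume \eqref{eq:closure} for all $|\cS|\le D$ and deduce \eqref{eq:expand}.

\emph{Step 4: small families expand.}
We claim that every $\cA\subseteq\cB$ satisfies
\begin{equation}\label{eq:small}
|U(\cA)|\ge(\tfrac12+2\delta)k|\cA|-21m|\cA|^{3/2}.
\end{equation}
Let $\cZ$ be the multiset of all polynomials in the descriptions of the blocks of $\cA$, so that $|\cZ|\le3|\cA|$. For $c\in\F_q$, let $\psi_w(c)$ be the first member of its list with value $c$ at $\alpha_w$, if there is one. A block of $\cA$ \emph{claims} its symbol $(u,w,c,c',c'')$ if
\begin{itemize}
\item it is positive and $(f,f',f'')=(\psi_w(c),\psi_w(c'),\psi_w(c''))$, or
\item it is negative and $g=\psi_u(c'')$.
\end{itemize}
A block fails to claim one of its symbols only if one of its polynomials is hidden at the corresponding index. By Lemma~\ref{lem:generic}, the total number of claims is at least
\[
k|\cA|-4m(3|\cA|)^{3/2}\ge k|\cA|-21m|\cA|^{3/2}.
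\]
Each symbol is claimed by at most one positive and at most one negative block. Let $M$ be the number of symbols claimed twice. It suffices to show that $M\le(\frac12-2\delta)k|\cA|$.

Let $\cA_+$ and $\cA_-$ be the positive and negative blocks of $\cA$. Clearly $M\le k|\cA_+|$. Now fix $(w;g)\in\cA_-$. If its $u$th symbol is claimed by a positive block, then $\psi_w(g_{i_u})$ and $\psi_w(g_{j_u})$ are adjacent in $G$. If this occurred for each of the $\mu$ pairs, then $\psi_w(g_1),\dots,\psi_w(g_m)$ would be a clique. So at least $k/\mu$ symbols of $(w;g)$ are claimed by no positive block, and $M\le(1-1/\mu)k|\cA_-|$. Combining the two bounds,
\[
M\le\frac{\mu-1}{2\mu-1}\,k|\cA|\le\Big(\frac12-\frac1{2m^2}\Big)k|\cA|.
\]
This proves \eqref{eq:small}.

\emph{Step 5: all families of size at most $D$ expand.}
We show that each nonempty $\cT\subseteq\cB$ with $|\cT|\le D$ has a nonempty subfamily $\cA$ with
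\begin{equation}\label{eq:peel}
|U(\cA)\setminus U(\cT\setminus\cA)|\ge(\tfrac12+\delta)k|\cA|.
\end{equation}
Then \eqref{eq:expand} follows by removing $\cA$ and using induction on $|\cT|$.

If some block has at least $3k/4$ symbols in no other block of $\cT$, let $\cA$ consist of that block. Otherwise take $\cA$ from Lemma~\ref{lem:local}. By \eqref{eq:small}, the left side of \eqref{eq:peel} is at least
\[
\big((\tfrac12+2\delta)k-(21m\sqrt C+C)\sqrt k\big)|\cA|.
\]
Since $C$ and $\delta$ depend only on $m$, \eqref{eq:peel} holds once $k$ is large enough in terms of $m$. Fix such a $k$. This proves (ii).
\end{proof}

\subsection{From blocks to data}

\begin{proof}[Proof of Lemma~\ref{lem:data}(i)]
Let $S$ consist of the variables in all groups of the $2k$ cancelling blocks, so that $|S|=8k|\Gamma|$. The four variables of a group have average $1/2+z_{e,v}/20$. In \eqref{eq:z}, the edge variables cancel in the sum over $v$, and the symbol variables cancel in the sum over these blocks. So the variables in $S$ have average $1/2+\vartheta/20=1/2+\gamma_Ky$, whatever the values of the latent variables.
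\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:data}(ii)]
By linearity it suffices to treat a single $K$-tree with outputs in $[-1,1]$. We may delete splits on the variables set to zero and splits with thresholds outside $[0,1)$, since their outcomes are constant. Put $D=25K$ and $\tau=20\gamma_K$.

\emph{Step 1: removing the rounding.}
Let $\epsilon=2^{-K-15}$. Rounding moves each $z_{e,v}$ by at most $4\epsilon$. Before rounding, $z_{e,v}$ has a density bounded by $315/256<5/4$, because it has an edge variable as an independent summand. So rounding changes the outcome of a given split with probability at most $10\epsilon$. It changes $\E(y\,g(\bx))$ by at most $2\cdot2^K\cdot10\epsilon<0.001$. From now on the latent variables are not rounded, and $\Prob_\vartheta$ denotes the law with parameter $\vartheta$ in \eqref{eq:z}.

\emph{Step 2: cutting long paths.}
Each split sends the value $0$ left and the value $1$ right. Given $y$ and $\omega$, either outcome therefore has probability at most $3/4$, by \eqref{eq:rotation}, and distinct groups are independent. A node whose path involves $D$ groups is thus reached with probability at most $(3/4)^D$. Whenever a path first involves $D$ groups at an internal node, make that node terminal with output zero. There are at most $2^K$ such nodes, so $\E(y\,g(\bx))$ changes by at most $2^K(3/4)^{25K}<0.002$.

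The path to each terminal node $\bt$ now involves a set $J_\bt$ of at most $D$ groups. Say that $\bt$ \emph{uses} a latent variable if it occurs in $z_{e,v}$ for some $(e,v)\in J_\bt$. Then $\bt$ uses at most $kD$ symbol variables and $3D$ edge variables.

\emph{Step 3: imitating the signal with the noise.}
For each $\bt$ we construct a vector $h^\bt$, supported on the latent variables that $\bt$ uses, such that
\begin{equation}\label{eq:shift}
z_{e,v}(\vartheta,\omega)=z_{e,v}(0,\omega+\vartheta h^\bt)\qquad\text{for all }(e,v)\in J_\bt.
\end{equation}
Its edge coordinates will be at most $2$ in absolute value. At most $kRD/\ell$ of its symbol coordinates will be nonzero, each at most $1/(2\delta)$ in absolute value.

Call a block \emph{heavy} if at least $\ell$ of its groups lie in $J_\bt$, and let $\cF$ be the closure of the heavy blocks. By \eqref{eq:closure}, $|\cF|\le RD/\ell\le D$. Take the symbol coordinates $h_\sigma$ from Lemma~\ref{lem:solve}. For $e\in\cF$, set the edge coordinates to zero; then \eqref{eq:shift} holds for $e$.

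A block $e\notin\cF$ has fewer than $m$ symbols in $U(\cF)$. Since $k\ge m/\delta$, the number
\[
r_e=1-\frac{\sgn(e)}k\sum_{\sigma\in e}h_\sigma
\]
satisfies $|r_e|\le1+m/(2\delta k)\le2$. The set $A_e=\{v:(e,v)\in J_\bt\}$ has fewer than $\ell$ vertices, so it induces an acyclic subgraph of $\Gamma$. In each component, choose as root a vertex with an edge leaving $A_e$, and direct that edge into the root. Direct all other edges that meet the component away from the root. No edge meets two components, and each vertex of $A_e$ has one incoming and two outgoing edges. On these edges, put $h_{e,a}=r_e$ if the new direction agrees with the fixed orientation and $h_{e,a}=-r_e$ if it does not. Then $\sum_a\iota(v,a)h_{e,a}=r_e$ for $v\in A_e$, which gives \eqref{eq:shift}.

Finally, set to zero all coordinates that $\bt$ does not use. This does not affect \eqref{eq:shift}.

\emph{Step 4: the Hellinger affinity.}
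Let $\chi_\bt(\omega)$ be the probability, over the rotations, that the point built from $z(0,\omega)$ satisfies the splits leading to $\bt$. This makes sense for every real vector $\omega$. Let $i$ index the latent variables. By \eqref{eq:shift} and a translation,
\[
\Prob_\vartheta(\bt)=\int\chi_\bt(\omega)\prod_i\varphi(\omega_i-\vartheta h^\bt_i)\,d\omega.
\]
For $|t|<1$ and $|u|\le1-|t|$,
\[
\frac{\sqrt{\varphi(t-u)\varphi(t+u)}}{\varphi(t)}=\Big(1-\frac{u^2}{(1-t)^2}\Big)^2\Big(1-\frac{u^2}{(1+t)^2}\Big)^2.
\]
Hence, for every $u$, this ratio is at least $\max\{0,1-u^2W(t)\}$, where $W(t)=4/(1-|t|)^2$. The Cauchy--Schwarz inequality now gives
\[
\sqrt{\Prob_\tau(\bt)\Prob_{-\tau}(\bt)}\ge\int\chi_\bt(\omega)\Big(1-\tau^2\sum_i(h_i^\bt)^2W(\omega_i)\Big)\prod_i\varphi(\omega_i)\,d\omega.
\]
Write $\bt(\bx)$ for the terminal node containing $\bx$. Summing over $\bt$,
\begin{equation}\label{eq:affinity}
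1-\sum_\bt\sqrt{\Prob_\tau(\bt)\Prob_{-\tau}(\bt)}\le\tau^2\,\E_0\sum_i\big(h_i^{\bt(\bx)}\big)^2W(\omega_i).
\end{equation}

To bound the right side, note that
\[
\E W(\omega_i)^2=16\cdot\frac{315}{256}\int_{-1}^1(1+|t|)^4\,dt<256,
\]
and so $\E W(\omega_i)<16$. Moreover, the event that $\bt(\bx)$ uses $\omega_i$ is independent of $\omega_i$. Indeed, until the path reaches its first split on a group involving $\omega_i$, it is determined by the other latent variables and the rotations.

The edge variables therefore contribute at most $4\cdot16\cdot3D=192D$ to the expectation in \eqref{eq:affinity}. For the same reason, the sum of $W(\omega_i)^2$ over the symbol variables used by $\bt(\bx)$ has expectation at most $256kD$. By the Cauchy--Schwarz inequality and the choice $\ell=Rk^2/\delta^4$, the symbol variables contribute at most
\[
\frac1{4\delta^2}\sqrt{\frac{kRD}{\ell}}\sqrt{256kD}=4D.
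\]
Thus the left side of \eqref{eq:affinity} is at most $196D\tau^2$.

\emph{Step 5: conclusion.}
Two distributions with affinity $A$ are at total variation distance at most $\sqrt{2(1-A)}$. So the cut tree satisfies
\[
\E(y\,g(\bx))\le\frac12\sum_\bt|\Prob_\tau(\bt)-\Prob_{-\tau}(\bt)|\le20\tau\sqrt D=2000\gamma_K\sqrt K\le0.02.
\]
Adding the errors from Steps 1 and 2 gives a total below $0.03$.
\end{proof}

\subsection{Hardness theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $m\ge3$, take $k$ from Lemma~\ref{lem:blocks}, and let $s(m)=8k|\Gamma|$. Suppose that some algorithm of exponent $b$ violates the conclusion for $s(m)$. Then for all large $N$ it achieves $\E(y\,\hat g(\bx))>0.1$ under every law $\Q(\cB,K_N)$ that belongs to $\cP(s(m),\gamma_{K_N})$. We use it to decide whether a graph $G$ on $n$ vertices has an $m$-clique.

Put $N=n^4$, and perform $\lceil n^{3/(4m)}\rceil$ independent trials of the following experiment.
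\begin{enumerate}
\item Generate $\cB$ as in Lemma~\ref{lem:blocks}. It gives $4|\Gamma||\cB|=O(n^3)$ variables, which we pad with zeros to $p=N$.
\item Draw $N$ observations from $\Q(\cB,K_N)$ and run the algorithm to get $\hat g$.
\item Estimate $\kappa=\E(y\,\hat g(\bx)\mid\hat g,\cB)$ by an average over $N$ new observations.
\end{enumerate}
Accept if some estimate is at least $0.05$. By Hoeffding's inequality, with probability $1-o(1)$ all estimates have error less than $0.02$.

Suppose that $G$ has no $m$-clique. For large $n$ we have $25K_N\le n^{1/(9m^2k)}$. With probability $1-O(n^{-1/(4m)})$, all the families are $25K_N$-expanding. Lemma~\ref{lem:data}(ii) then gives $\kappa\le0.03$ in every trial. So we reject with probability $1-o(1)$.

Suppose that $G$ has an $m$-clique. Given a family $\cB$ that cancels, Lemma~\ref{lem:data}(i) shows that $\E(\kappa\mid\cB)>0.1$. Since $\kappa\le1$, it follows that $\Prob(\kappa\ge0.07\mid\cB)\ge0.03$. Each trial therefore has $\kappa\ge0.07$ with probability $\Omega(n^{-1/(2m)})$, and we accept with probability $1-o(1)$.

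The finitely many small values of $n$ can be handled by exhaustive search. The total running time is $O(n^{b'})$, where the constant depends on $m$ and the algorithm but $b'\ge4$ depends only on $b$. By Assumption~\ref{ass:clique}, there is an $m\ge3$ for which no such procedure exists. The theorem holds with $s=s(m)$ for this $m$.
\end{proof}

\subsection{Consistency rates}

Each remaining proof starts with data from $\cP(s,\gamma)$, where $\gamma=\gamma_{K_N}$. It transforms the responses, runs the given algorithm, and converts the output to a bounded $K_N$-forest $\tilde g$. The combined procedure has an exponent that depends only on $b$, so Theorem~\ref{thm:main} applies to it. For a suitable $s$ and infinitely many $N$, some law in $\cP(s,\gamma)$ has $\E(y\,\tilde g(\bx))\le0.1$. Under that law,
\begin{equation}\label{eq:two}
\E(\tilde g(\bx)-y)^2\ge0.8,\qquad\text{and}\qquad\Prob(\tilde g(\bx)\ne y)\ge0.45\ \text{ if }\tilde g\text{ takes values }\pm1.
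\end{equation}
Write $f^*(\bx)=s^{-1}\sum_{j\in S}x_j-1/2$, which equals $\gamma y$ almost surely. Note that $\gamma\ge10^{-5}/(2\sqrt{K_N})$.

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For regression, replace each response $y$ by $V\gamma y+\varepsilon$, with simulated noise. The new data follow the model $g^*=Vf^*\in\cG(s,V)$. Let $\tilde g$ be $\hat g/(V\gamma)$, clipped to $[-1,1]$. Clipping does not increase the distance to $y$, so \eqref{eq:two} gives $\E\|\hat g-g^*\|^2\ge0.8V^2\gamma^2$. This implies \eqref{eq:reg}.

For classification, take $N$ so large that $V\gamma\le1$, and let $\nu$ be the power of two in $(V\gamma/8,V\gamma/4]$. Flip each response independently with probability $(1-\nu)/2$. The new data follow the logistic model
\[
g^*=\frac1\gamma\log\Big(\frac{1+\nu}{1-\nu}\Big)f^*,
\]
which lies in $\cG(s,V)$ because the logarithm is at most $4\nu\le V\gamma$. The Bayes classifier is the original response $y$. Let $\tilde g$ be the sign of $\hat g$. The expected excess risk equals $\nu\,\Prob(\tilde g(\bx)\ne y)\ge0.45V\gamma/8$, which implies \eqref{eq:class}.
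\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparsity}]
Leave the responses unchanged, so that $g_N^*=f^*/\gamma$ equals $y$ almost surely and its slopes have $\ell_1$ norm $1/\gamma$. Let $\tilde g$ be $\hat g$ clipped to $[-1,1]$, and apply \eqref{eq:two}.
\end{proof}

\section{Beyond discriminative models}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
On $[0,1]^p$, the function $f^*$ has total variation one and supremum norm $1/2$. It satisfies $yf^*(\bx)=\gamma$ almost surely. Leave the responses unchanged, let $\tilde g$ be the sign of $\hat g$, and apply \eqref{eq:two}.
\end{proof}

\section{Random forests}

\begin{proof}[Proof of Corollary~\ref{cor:forest}]
Replace each response $y$ by $V\gamma y$, so that $g^*=Vf^*$. All terminal nodes of an averaging forest then have outputs in $[-V\gamma,V\gamma]$. Hence $\tilde g=\hat g/(V\gamma)$ is a bounded $K_N$-forest, and \eqref{eq:two} gives $\E\|\hat g-g^*\|^2\ge0.8V^2\gamma^2$.
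\end{proof}

\end{document}
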